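# Waiting cannot be improved with randomization or few predictions: tight bounds for online dial-a-ride

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online dial-a-ride problem (OLDARP), a server of capacity $c$ carries requests that are released over time in a metric space, and returns to the origin as early as possible. The SmartStart algorithm of Ascheuer, Krumke and Rambau (2000) waits at the origin and then serves all pending requests in one schedule. It is 2-competitive for every capacity. This ratio was known to be optimal for deterministic algorithms and, recently, for schedule-based algorithms with online predictions. For unrestricted randomized algorithms, the known lower bound was $3/2$.

We prove that SmartStart's guarantee is optimal among all randomized algorithms, even if an all-knowing predictor gives them $o(n)$ bits about the $n$ requests. For every $\varepsilon>0$ and every sufficiently large fixed capacity, beating $2-\varepsilon$ on a star requires $\Omega(n)$ bits. We also determine the value of two stronger kinds of prediction. If each request is predicted exactly, $\alpha|\mathrm{OPT}|$ time units before its release, then the optimal ratio is $2-\alpha$, for every $\alpha\in[0,1]$. With $2n+O(\log n)$ bits, the optimal ratio is $3/2$.

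## 1 Introduction

A dispatcher who receives orders over time must decide when to leave the depot. Leaving early risks repeating the trip for later orders, while leaving late wastes time. Competitive analysis measures the resulting loss against an optimum that knows the future. There are two standard ways to reduce such a loss. One is to randomize. The other is to consult a predictor, as in learning-augmented algorithms [21] and in advice complexity [7, 9].

We study the online dial-a-ride problem (OLDARP), which contains the online traveling salesman problem (OLTSP). Ausiello et al. [4] showed that the optimal deterministic ratio of the OLTSP is 2. Ascheuer et al. [3] and Feuerstein and Stougie [11] attained this ratio for the OLDARP. The SmartStart algorithm of [3] is *schedule-based*: it waits at the origin, serves all pending requests in one round trip, and postpones whatever arrives meanwhile.

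The lower bound of [4] uses an adversary that watches the server, so it does not apply to randomized algorithms. For those, the best lower bound we are aware of is $3/2$, obtained by releasing one request in a random direction. See Chen et al. [8] for randomized algorithms on the line.

Several kinds of information about the future have been considered. Bernardini et al. [6] and Hu et al. [14] use predicted request sequences, and Bampis et al. [5] assume known locations. Jaillet and Wagner [15] and Allulli et al. [2] study advance notice of requests. Most recently, Liang, Li, Liao and Stein [16] proposed to improve SmartStart in polynomial time by predicting a single bit per schedule. They also gave a lower bound of 2 for schedule-based algorithms that correctly predict some upcoming requests.

Their lower bound relies on the server being unable to change a schedule once it has begun. It leaves open whether 2 is a limit of small predictions or only a limit of schedules. An unrestricted algorithm may serve part of the pending requests, interrupt a trip, or hedge randomly among many trips. Can it turn a few predicted bits into a ratio below 2?

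**Our contribution.** For the OLDARP, we show that it cannot. For every $\varepsilon>0$ and every capacity $c\ge c_0(\varepsilon)$, we construct a random input on which every deterministic algorithm has ratio at least $2-\varepsilon$, except with probability $2^{-\Omega(n)}$ (Theorem 2). No restriction is placed on its movement or its running time. This closes the gap between $3/2$ and $2$ for randomized algorithms, and the bound survives any $o(n)$ predicted bits.

Two short upper bounds complete the picture. A variant of SmartStart converts $h$ units of advance notice into a saving of $h$ in its guarantee, which our lower bound shows to be optimal (Theorem 11). A linear number of bits gives the ratio $3/2$, so the order $\Omega(n)$ is also optimal (Theorem 12).

| Resources of the algorithm | Optimal ratio | Source |
|---|---|---|
| None (deterministic) | $2$ | [3, 4, 11] |
| Randomization | $2$ | Corollary 3 |
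| Randomization and $o(n)$ bits | $2$ | Corollary 3 |
| Randomization, $o(n)$ bits, and notice of an $\alpha$ fraction of the optimum | $2-\alpha$ | Theorem 11 |
| $2n+O(\log n)$ bits, or any larger function of $n$ | $3/2$ | Theorem 12 |

*Table 1. The best guarantees that hold for all metric spaces and all capacities.*

Our main lower bound needs a large finite capacity and non-preemptive rides. It does not determine the randomized ratio of the OLTSP or of the unit-capacity problem.

**Technical Overview.** The proof realizes the following game. There is a secret string $z$ with $k-1$ digits, and every candidate string $y$ describes a route with $k$ phases of unit length. The requests released at time $t$ reveal the first $t$ digits of $z$. They can be served by phases $t+1,\dots,k$ of any candidate with those digits, and by essentially nothing else.

The optimum follows $z$ and finishes at time $k$. An algorithm that commits to a candidate at time $j$ gets only $j$ digits right. It needs $k$ phases for the initial requests and another $k-j-1$ for those released at time $j+1$. It therefore finishes at time $2k-1$, whichever $j$ it chooses.

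There are three difficulties.

1. *The game must be realized in a metric space.* We label the leaves of a star by long vectors and let a ride join two leaves that agree in a few random coordinates. The only efficient way to use the capacity is then to sweep sets of leaves that share a coordinate.
2. *The server may commit early on part of the input and late on the rest.* We show that the two ends of a ride are almost independent, yet must use the same candidate. This removes the benefit of splitting.
3. *A constant number of bits would reveal one secret.* The usual remedy is to repeat a hard instance [19], but the losses of successive instances do not add up for our objective. Independent simultaneous copies would allow splitting again. We instead use $\Theta(n)$ secrets and couple them through an expander, so that a commitment on a constant fraction of them affects almost all the work.

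The covering gadget and its consistency constraints follow ideas from the hardness proofs for set cover [10, 18]. The link between dial-a-ride and dense subgraphs is known from offline approximation [12, 22]. Sampling by expander walks goes back to [1], and deriving advice bounds from concentration is standard [19].

## 2 Preliminary

A request, or *ride*, is a triple $(u,v,t)$. It must be picked up at $u$ no earlier than time $t$ and delivered to $v$. The case $u=v$ is allowed. The server starts at the origin $o$, moves with speed at most one, and carries at most $c$ rides at a time. A ride cannot be unloaded before its destination. The cost is the time at which all rides have been delivered and the server is back at $o$.

**Competitive analysis.** We write $|\mathrm{ALG}|$ for the cost of an algorithm and $|\mathrm{OPT}|$ for the offline optimum, which also respects release times. An algorithm is $\lambda$-competitive if $\mathbb E|\mathrm{ALG}|\le\lambda|\mathrm{OPT}|$ on every fixed input.

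**Predictions.** All predictions in this paper are correct. Our lower bounds thus apply to the consistency of a learning-augmented algorithm, whatever its robustness.

**Definition 1 (Algorithm with predictions).** An algorithm has *horizon* $h\ge0$ if it learns each ride $(u,v,t)$ at time $\max\{0,t-h\}$. The horizon is zero unless stated otherwise. A deterministic algorithm with *$b$ predicted bits* is a family of $2^b$ deterministic online algorithms, of which the best is selected for each input. A randomized algorithm with $b$ predicted bits is a distribution over such families.

This includes predictors that deliver their bits gradually.

**Tools.** Write $[m]=\{1,\dots,m\}$. Every real function $f$ on the uniform product space $[m]^I$ has an orthogonal decomposition $f=\sum_{S\subseteq I}f^S$ [20, Section 8.3]. The component $f^S$ depends only on the coordinates in $S$ and has mean zero in each of them. We have $f^\emptyset=\mathbb Ef$ and $\sum_S\|f^S\|^2=\mathbb Ef^2$. The conditional expectation of $f$ given the coordinates in a set $e$ is $\sum_{S\subseteq e}f^S$. Hence, if $e\subseteq I\cap I'$ and $(u,v)\in[m]^I\times[m]^{I'}$ is uniform subject to agreement on $e$, then

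$$\mathbb E[f(u)g(v)]=\sum_{S\subseteq e}\langle f^S,g^S\rangle. \tag{1}$$

We use two further results.

- **Hoeffding's inequality [13].** A sum of $N$ independent variables with values in $[0,A]$ exceeds its mean by $x$ or more with probability at most $\exp(-2x^2/(NA^2))$.
- **Ramanujan graphs [17].** If $d-1$ is a prime congruent to 1 modulo 4, there are $d$-regular graphs of arbitrarily large girth in which every adjacency eigenvalue, except for one eigenvalue $d$, has absolute value at most $2\sqrt{d-1}$.

## 3 Lower Bound for Arbitrary Algorithms with Predictions

The metric space is the star with center $o$ and countably many rays of length $1/2$. Distinct leaves are at distance one. Each input uses finitely many leaves, and we disregard the others.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $c_0$ and $\delta>0$ with the following property. For every finite capacity $c\ge c_0$ and infinitely many $n$, there are a number $T$ and a distribution over inputs with $n$ rides such that:*

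1. *every input satisfies $(1-\varepsilon)T\le|\mathrm{OPT}|\le T$;*
2. *for every $h\ge0$, every deterministic algorithm with horizon $h$ satisfies*
$$\Pr\big[\,|\mathrm{ALG}|<(2-\varepsilon)T-h\,\big]\le2^{-\delta n/c}.$$

*Moreover, $T\to\infty$ as $n\to\infty$.*

**Corollary 3.** *In this setting, every randomized algorithm with horizon $h$ and at most $\delta n/(2c)$ predicted bits has, on one of these inputs, expected cost at least*
$$\big(1-2^{-\delta n/(2c)}\big)\big((2-\varepsilon)T-h\big).$$
*In particular, for $h=0$, a randomized algorithm with $o(n)$ predicted bits has competitive ratio at least $2-\varepsilon$, even if an additive constant is allowed.*

*Proof.* Fix the random choices and take a union bound over the members of the family. Then average over the random choices and choose an input whose expected cost is at least the average. ∎

The rest of this section proves Theorem 2. Fix an integer $k\ge2/\varepsilon$ and put $\gamma=1/(12k)$.

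### 3.1 The construction

A *system* consists of finitely many *districts*, *regions* and *contracts*. Each contract $C$ has a nonempty set $D(C)$ of districts and a nonempty set $R(C)$ of regions. The pairs in $D(C)\times R(C)$ are the *cells* of $C$. Let $\mathcal C$ be the set of contracts and $\mathcal E$ the set of all cells. A region $X$ *contains* a district $\tau$ if $(\tau,X)\in\mathcal E$.

A district will be a set of leaves, and each contract will have its own secret. One sweep through a region will serve many contracts together.

**Lemma 4.** *There are a constant $\Delta$, depending only on $k$, and systems with arbitrarily many contracts such that:*

1. *$|D(C)|,|R(C)|\le\Delta$ for every $C$, and each district or region belongs to these sets for at most $\Delta$ contracts;*
2. *any set of at least $|\mathcal C|/(2k)$ contracts has at least $(1-\gamma)|\mathcal E|$ distinct cells.*

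*Proof.* Let $L=18k/\gamma$. Fix an admissible degree $d>\max\{L,16\}$, and take a $d$-regular Ramanujan graph with $N$ vertices and girth greater than $2L$. The nontrivial eigenvalues of its random walk have absolute value at most $1/2$.

The districts and the regions are two copies of the vertex set. There is a contract $(w,l)$ for every vertex $w$ and every $l\in\{0,\dots,L\}$. Its districts are the ends of the walks of length $l$ from $w$. Its regions are the ends of the walks of length $L-l$ from $w$. Property 1 holds with $\Delta=(L+1)d^L$.

The cells are the pairs joined by a walk of length $L$. By the girth condition, the non-backtracking walks of length $L$ from a vertex have distinct ends. Thus $|\mathcal E|\ge N(d-1)^L\ge Nd^L/3$.

Let $\mathcal A$ be a set of at least $|\mathcal C|/(2k)$ contracts. For a uniformly random walk $w_0,\dots,w_L$, let $Y_l$ indicate that $(w_l,l)\in\mathcal A$, and put $Y=\sum_lY_l$. Then $\mathbb EY\ge(L+1)/(2k)\ge9/\gamma$. The eigenvalue bound gives
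$$|\operatorname{Cov}(Y_l,Y_{l'})|\le2^{-|l-l'|}\sqrt{\mathbb EY_l\,\mathbb EY_{l'}}\le2^{-|l-l'|}\,\frac{\mathbb EY_l+\mathbb EY_{l'}}2.$$
Hence $\operatorname{Var}Y\le3\,\mathbb EY$, and Chebyshev's inequality gives $\Pr[Y=0]\le\gamma/3$. Every cell that belongs to no contract of $\mathcal A$ is the pair of ends of a walk with $Y=0$. So there are at most $\gamma Nd^L/3\le\gamma|\mathcal E|$ such cells. ∎

Fix such a system. By property 1, each district or region is in at most $\Delta^2$ cells, and
$$|\mathcal C|/\Delta\le|\mathcal E|\le\Delta^2|\mathcal C|. \tag{2}$$

**Parameters.** Put
$$M=4k\Delta/\gamma,\qquad Z=[M]^{k-1},\qquad p=\Delta^2|Z|^\Delta.$$
Let $r$ be a sufficiently large integer, depending only on $k$, as required in Lemmas 7 and 8. Then put
$$m=p^2k^2r^7\Delta^2/\gamma,\qquad Q=m^{pkr},\qquad P=r|\mathcal E|Q.$$
Here $Q$ will be the size of a district and $P$ the length of a phase. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend on $k$ but not on $r$, $m$, $c$ or the system.

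**Plans and leaves.** A *plan* $\pi$ of a region $X$ assigns a string $\pi(C)\in Z$ to each contract $C$ with $X\in R(C)$. Plans of different regions are regarded as distinct. Each plan has $kr$ *coordinates* $(\pi,s,\rho)$, where $s\in[k]$ is the *phase* and $\rho\in[r]$.

The regions containing a district $\tau$ have at most $p$ plans in total. Let $I_\tau$ be the set of their coordinates, so that $|I_\tau|\le pkr$. The district receives its own set $V_\tau$ of $Q$ leaves, identified with $[m]^{pkr}$. The positions of these vectors are indexed by $I_\tau$, padded with dummy positions that play no other role.

For a coordinate $i$ and a value $a\in[m]$, define the *block*
$$B(i,a)=\bigcup_{\tau:\,i\in I_\tau}\{u\in V_\tau:u_i=a\}.$$
If $i$ belongs to a plan of $X$, the blocks $B(i,1),\dots,B(i,m)$ partition the leaves of the districts contained in $X$. Fix a linear order on all leaves.

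**Rides.** Each contract $C$ has a secret $z_C\in Z$. The secrets are independent and uniform, and they are the only randomness in the input. Let $Z_t(C)$ be the set of strings that agree with $z_C$ in the first $t$ digits.

For each contract $C$ and each *level* $t\in\{0,\dots,k-1\}$, consider the following experiment. Every choice is uniform, and the choices within a step are independent.

1. Choose two districts $\tau,\tau'\in D(C)$.
2. For each $y\in Z_t(C)$, choose a region $X_y\in R(C)$.
3. For each $y\in Z_t(C)$ and each plan $\pi$ of $X_y$ with $\pi(C)=y$, choose one coordinate of $\pi$ with phase greater than $t$. Let $e$ be the set of chosen coordinates.
4. Choose a pair $(u,v)\in V_\tau\times V_{\tau'}$ with $u_i=v_i$ for all $i\in e$.

We have $e\subseteq I_\tau\cap I_{\tau'}$ and $1\le|e|\le p$. Each plan contributes at most one coordinate. So, given steps 1 and 2, any distinct coordinates $i,i'$ satisfy
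$$\Pr[i\in e]\le1/r,\qquad\Pr[i,i'\in e]\le1/r^2. \tag{3}$$

The number of choices and the number of options in each are bounded in terms of $k,r,m$. The outcome probabilities therefore have a common denominator $K_0$ that does not depend on the system or the secrets. Let $c_0=\lceil\Delta kK_0/(rm)\rceil$. Given $c\ge c_0$, let $K$ be the largest multiple of $K_0$ with $\Delta kK/(rm)\le c$. Then
$$\frac{\Delta kK}{rm}\le c\le\frac{2\Delta kK}{rm}. \tag{4}$$

For each outcome of probability $q$, release $Kq$ rides between $u$ and $v$ at time $tP$, directed according to the linear order. In the analysis, each ride keeps its outcome, including $e$. There are $K$ rides for each contract and level, so $n=kK|\mathcal C|$. Within a level, the rides are listed contract by contract in a fixed order. Level $t$ depends only on the first $t$ digits of the secrets.

**Lemma 5.** *Every such input satisfies $(k-1)P\le|\mathrm{OPT}|\le kP$.*

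*Proof.* The last release time is $(k-1)P$, which gives the lower bound.

Let $\pi_X^*$ be the plan of $X$ that assigns each contract its secret. During $[(s-1)P,sP]$, the server sweeps the blocks $B((\pi_X^*,s,\rho),a)$ one after another, for all $X$, $\rho$ and $a$. Each sweep visits the leaves of its block in increasing order. A visit from the origin and back takes one time unit, so the phase takes $r|\mathcal E|Q=P$.

Consider a ride of contract $C$ and level $t$, and let $X=X_{z_C}$. Its set $e$ contains a coordinate $i$ of $\pi_X^*$ with phase $s>t$. Both ends lie in $B(i,u_i)$, and the ride is released by time $(s-1)P$. Serve it in the sweep of that block.

A block receives rides from at most $\Delta$ contracts and $k$ levels. By (3), each contract and level contributes at most $K/(rm)$ rides. By (4), the capacity suffices. ∎

### 3.2 The work that every route must do

Fix the secrets and any feasible route, which stays at the origin after its completion. Divide time into half-open *windows* of integer length
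$$\ell=\frac{rQ}m=\frac P{m|\mathcal E|}\le\gamma P.$$
The set $W$ of leaves visited during a window has at most $\ell$ elements.

A block $B(i,a)$ is *heavy* in this window if, for some district $\tau$ with $i\in I_\tau$, the set $W$ contains at least a $1/r^2$ fraction of $B(i,a)\cap V_\tau$. The window *marks* the pair $(u,i)$ if $u\in W$ and $u$ lies in a heavy block with coordinate $i$. Let $J(u)$ be the set of coordinates $i$ such that $(u,i)$ is marked in some window.

Marks are our measure of work. We first show that a route makes little more than one mark per time unit.

**Lemma 6.** *Each window marks at most $(1+\gamma)\ell$ pairs.*

*Proof.* A heavy block contains at least $Q/(mr^2)$ leaves of $W$, and each leaf lies in at most $pkr$ blocks. So there are at most $pkr^4$ heavy blocks. Two distinct blocks share at most $\Delta^2Q/m^2$ leaves. A leaf in $q$ heavy blocks contributes $q\le1+\binom q2$ marks. The total is at most
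$$\ell+(pkr^4)^2\Delta^2Q/m^2=(1+\gamma)\ell.\qquad∎$$

For the rest of this subsection, suppose that the route finishes before time $2kP$. Call a ride *explained* if $e\cap J(u)\cap J(v)\ne\emptyset$. Call a contract *good* if it has at most $K/\sqrt r$ unexplained rides at each level.

**Lemma 7.** *There are $O(K|\mathcal C|/r)$ unexplained rides. Hence, for sufficiently large $r$, at least half of the contracts are good.*

*Proof.* The route occupies at most $2km|\mathcal E|$ windows. At most $c$ rides are carried across the end of each one. By (2) and (4), only $O(K|\mathcal C|/r)$ rides are picked up and delivered in different windows.

Now fix a window, with visited set $W$. Call $x\in[m]^e$ *light* if none of the blocks $B(i,x_i)$, $i\in e$, is heavy. An unexplained ride served within this window has both ends in $W$, and their common restriction to $e$ is light.

Fix $C,t,\tau,\tau'$. Let $f$ and $g$ be the indicators of $W$ on $V_\tau$ and $V_{\tau'}$, with means $\mu_\tau$ and $\mu_{\tau'}$. Given $e$, let $F(x)$ and $G(x)$ be their conditional means when the coordinates in $e$ equal $x$. The event just described has probability
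$$\mathbb E_{e,x}[\mathbf 1_{\rm light}FG]\le\tfrac12\,\mathbb E_{e,x}[\mathbf 1_{\rm light}(F^2+G^2)]. \tag{5}$$

Put $F^+=\sum_{S\subseteq e,\,|S|\ge2}f^S$. The density of $W$ in $B(i,x_i)\cap V_\tau$ is $\mu_\tau+f^{\{i\}}(x_i)$. For light $x$ we therefore have
$$F=F^++\sum_{i\in e}\big(\mu_\tau+f^{\{i\}}\big)-(|e|-1)\mu_\tau\le F^++p/r^2.$$
Thus $F\le2p/r^2$ or $F\le2F^+$. In both cases $F^2\le2pF/r^2+4(F^+)^2$. By (3),
$$\mathbb E_{e,x}(F^+)^2=\sum_{|S|\ge2}\Pr[S\subseteq e]\,\|f^S\|^2\le\mu_\tau/r^2.$$
The same estimates hold for $G$. So (5) is at most $(p+2)(\mu_\tau+\mu_{\tau'})/r^2$.

Each district belongs to at most $\Delta$ contracts, and $\sum_\tau\mu_\tau\le\ell/Q=r/m$. Summing over contracts and levels, we find that $O(K/(rm))$ unexplained rides are served within this window. Summing over the windows gives $O(K|\mathcal C|/r)$.

It follows that only $O(|\mathcal C|/\sqrt r)$ contracts are not good. ∎

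Next we read off from the marks which candidate strings the route has followed. A plan is *$t$-complete at $u$* if $J(u)$ contains at least $(1-\gamma)(k-t)r$ of its coordinates with phase greater than $t$. For a fixed contract $C$ and a leaf $u$ in one of its districts, let
$$\mathcal F_t(u)=\{y\in Z_t(C):\text{ every }X\in R(C)\text{ has a plan }\pi\text{ with }\pi(C)=y\text{ that is }t\text{-complete at }u\}.$$
Two independent leaves almost always have a candidate in common.

**Lemma 8.** *For sufficiently large $r$, the following holds for every good contract $C$, every level $t$ and all $\tau,\tau'\in D(C)$. If $u\in V_\tau$ and $v\in V_{\tau'}$ are independent and uniform, then*
$$\Pr[\mathcal F_t(u)\cap\mathcal F_t(v)=\emptyset]\le\gamma^2/|Z|.$$

*Proof.* Say that $(X,y)$ *fails* at a leaf if no plan $\pi$ of $X$ with $\pi(C)=y$ is $t$-complete there. Suppose that $\mathcal F_t(u)$ and $\mathcal F_t(v)$ are disjoint. Then there are a set $Y\subseteq Z_t(C)$ and regions $X_y\in R(C)$, $y\in Z_t(C)$, such that $(X_y,y)$ fails at $u$ for $y\in Y$ and fails at $v$ for $y\notin Y$.

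There are at most $(2\Delta)^{|Z|}=O(1)$ choices of $Y$ and $(X_y)$. Fix one. Let $U\subseteq V_\tau$ and $U'\subseteq V_{\tau'}$ be the sets of leaves satisfying the conditions on $u$ and on $v$, and let $\beta$ and $\beta'$ be their densities. It suffices to prove that $\beta\beta'=O(r^{-1/2})$.

Condition the experiment for $(C,t)$ on choosing $\tau$, $\tau'$ and these regions. This event has probability at least $\Delta^{-2-|Z|}$. Write $e=e_1\cup e_2$, where $e_1$ comes from the strings in $Y$ and $e_2$ from the others. The two sets are independent and disjoint, and their sizes are fixed. Define
$$f(u)=\mathbf 1[u\in U,\ e_1\cap J(u)=\emptyset],\qquad g(v)=\mathbf 1[v\in U',\ e_2\cap J(v)=\emptyset].$$
A ride with $f(u)g(v)=1$ is unexplained. The function $f$ does not depend on $e_2$, and $g$ does not depend on $e_1$. We expand $\mathbb E[f(u)g(v)]$ by (1) and average three groups of terms over $e_1$ and $e_2$.

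- **The term $S=\emptyset$.** For $u\in U$, each coordinate of $e_1$ independently avoids $J(u)$ with probability at least $\gamma$. The same holds for $v\in U'$ and $e_2$. The average of $\mathbb Ef\cdot\mathbb Eg$ is therefore at least $\gamma^p\beta\beta'$.

- **The terms with $S\not\subseteq e_1$.** By Cauchy–Schwarz and $\|g\|\le1$, their sum has absolute value at most
$$\Big(\sum_{S\subseteq e,\ S\not\subseteq e_1}\|f^S\|^2\Big)^{1/2}.$$
Fix $e_1$, and hence $f$. By (3), a given $S\not\subseteq e_1$ is contained in $e$ with probability at most $1/r$. By Jensen's inequality and $\|f\|\le1$, the displayed quantity has average at most $r^{-1/2}$.

- **The terms with $\emptyset\ne S\subseteq e_1$.** Fix $e_2$, and hence $g$. A given nonempty $S$ is contained in $e_1$ with probability at most $1/r$. The same argument, with $f$ and $g$ exchanged, gives the bound $r^{-1/2}$.

Since $C$ is good, we obtain
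$$r^{-1/2}\ge\Delta^{-2-|Z|}\big(\gamma^p\beta\beta'-2r^{-1/2}\big).$$
Thus $\beta\beta'=O(r^{-1/2})$. ∎

Let $i$ be a coordinate of a plan $\pi$. Call a pair $(u,i)$ *$j$-informed* if $\pi(C)\in Z_j(C)$ for some contract $C$ on which $\pi$ is defined.

**Lemma 9.** *For some $j\in\{0,\dots,k-1\}$, the route marks at least $(1-4\gamma)(2k-j-1)P$ distinct $j$-informed pairs.*

*Proof.* We assign to every good contract $C$ an index $j$ with the following property.

> (∗) For each cell $(\tau,X)$ of $C$, at least $(1-2\gamma)Q$ leaves of $V_\tau$ each have at least $(1-\gamma)(2k-j-1)r$ marked $j$-informed pairs whose coordinates belong to plans of $X$.

By Lemma 8, for each $t$, the set $\mathcal F_t(u)$ is empty for at most a $\gamma$ fraction of each district of $C$.

- **Case 1: in each district of $C$, less than a $\gamma$ fraction of the leaves have $|\mathcal F_0(u)|=1$.** Then at least a $1-2\gamma$ fraction have $|\mathcal F_0(u)|\ge2$. At such a leaf, each $X\in R(C)$ has two distinct 0-complete plans. They give at least $2(1-\gamma)kr$ marks, so (∗) holds with $j=0$.

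- **Case 2: otherwise.** There is a string $y$ such that $\mathcal F_0(u)=\{y\}$ on at least a $\gamma/|Z|$ fraction of some district of $C$. By Lemma 8, we have $y\in\mathcal F_0(v)$ on at least a $1-\gamma$ fraction of *every* district of $C$. Let $j$ be the length of the longest common prefix of $y$ and $z_C$. At each such leaf, every $X\in R(C)$ has a 0-complete plan with value $y$. This plan gives at least $(1-\gamma)kr$ marks, all $j$-informed. If $j=k-1$, this proves (∗).

  If $j<k-1$, then at least a $1-2\gamma$ fraction of each district have, in addition, some $y'\in\mathcal F_{j+1}(v)$. Since $y\notin Z_{j+1}(C)$, we have $y'\ne y$. So each $X\in R(C)$ has a second plan, which gives at least $(1-\gamma)(k-j-1)r$ further $j$-informed marks. Again (∗) holds.

By Lemma 7, at least $|\mathcal C|/(2k)$ good contracts receive the same index $j$. By Lemma 4, they have at least $(1-\gamma)|\mathcal E|$ cells. Different cells contribute different pairs. The number of marked $j$-informed pairs is therefore at least
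$$(1-\gamma)^2(1-2\gamma)(2k-j-1)\,r|\mathcal E|Q\ge(1-4\gamma)(2k-j-1)P.\qquad∎$$

### 3.3 Informed work cannot be done early

Fix a deterministic algorithm with horizon $h$, and let the secrets be random again. Let $\theta_j$ be the largest multiple of $\ell$ that does not exceed $\max\{0,jP-h\}$. Then $\theta_j\ge jP-h-\ell$, and the algorithm cannot finish before $\theta_j$.

**Lemma 10.** *For each $j\in\{0,\dots,k-1\}$, the probability that the windows before $\theta_j$ mark more than $\gamma P$ pairs that are $j$-informed is at most $\exp(-\Omega(|\mathcal C|))$.*

*Proof.* We may assume that $\theta_j>0$, so $j\ge1$. Before time $\theta_j$, the algorithm sees only levels smaller than $j$. Condition on the first $j-1$ digits of all secrets. This fixes the route before $\theta_j$ and the pairs that it marks. By Lemma 6, there are at most $2kP$ such pairs.

Let $Y_C$ count those pairs whose plan $\pi$ is defined on $C$ and for which $\pi(C)$ and $z_C$ have the same $j$-th digit. Every $j$-informed pair among them is counted by some $Y_C$. The variables $Y_C$ are independent, because each depends only on the $j$-th digit of its own secret. A plan is defined on at most $\Delta$ contracts, so
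$$\sum_C\mathbb EY_C\le2kP\Delta/M=\gamma P/2.$$

The regions in $R(C)$ have at most $p$ plans in total, and each of them contains at most $\Delta^2$ districts. Hence $Y_C\le pkr\Delta^2Q$. Hoeffding's inequality and (2) give
$$\Pr\Big[\sum_CY_C>\gamma P\Big]\le\exp\Big(-\frac{\gamma^2P^2}{2|\mathcal C|(pkr\Delta^2Q)^2}\Big)\le\exp\Big(-\frac{\gamma^2|\mathcal C|}{2p^2k^2\Delta^6}\Big).\qquad∎$$

*Proof of Theorem 2.* Put $T=kP$. Lemma 5 gives the first assertion, and both $n$ and $T$ tend to infinity with $|\mathcal C|$.

Suppose that none of the $k$ events in Lemma 10 occurs. We show that $|\mathrm{ALG}|\ge(2-\varepsilon)T-h$. This is clear if $|\mathrm{ALG}|\ge2kP$. Otherwise take $j$ from Lemma 9. All but at most $\gamma P$ of its pairs are marked from time $\theta_j$ on. By Lemma 6,
$$(1+\gamma)\big(|\mathrm{ALG}|-\theta_j+\ell\big)\ge(1-4\gamma)(2k-j-1)P-\gamma P.$$
Using $\ell\le\gamma P$ and $\gamma=1/(12k)$, we get
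$$\begin{aligned}
|\mathrm{ALG}|&\ge jP-h-2\ell+(1-5\gamma)(2k-j-1)P-\gamma P\\
&\ge(2k-1)P-h-(10k+3)\gamma P\\
&\ge(2k-2)P-h\\
&\ge(2-\varepsilon)T-h.
\end{aligned}$$

The excluded events have total probability at most $k\exp(-\Omega(|\mathcal C|))$. By (4), $|\mathcal C|=n/(kK)\ge\Delta n/(crm)$. Since $r$ and $m$ were chosen in terms of $k$ alone, this probability is at most $2^{-\delta n/c}$ for some $\delta=\delta(\varepsilon)>0$ and all sufficiently large systems. ∎

**Remark.** The number of rides and the release times are the same in all inputs of the distribution, so knowing them does not help. A schedule-based algorithm performs at most $k$ schedules on these inputs, so one binary prediction per schedule amounts to at most $k$ bits. Exact predictions of the next $q=o(n)$ requests are also covered. Beyond the levels already released, they are determined by the secrets of the first $\lceil q/K\rceil$ contracts, which take $o(n)$ bits.

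## 4 Algorithms

We now give the matching upper bounds. Both algorithms work for every metric space and every capacity. Like the 2-competitive version of SmartStart, they solve offline subproblems exactly.

At time $t$, SmartStart [3] begins a schedule if it can finish that schedule by time $2t$. With horizon $h$, we include the predicted rides in the schedule and move the deadline by $h$.

> **Algorithm 1 (SmartStart with horizon $h$).** At time $t$, the server is in one of three states.
>
> 1. *Idle.* It is at the origin and knows no unserved ride.
> 2. *Waiting.* It is at the origin and knows a nonempty set of unserved rides, released or not. It computes a schedule for them that starts at time $t$, respects their release times and returns as early as possible. It begins this schedule if the return time is at most $2t+h$.
> 3. *Working.* It completes its current schedule and ignores all other rides.

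**Theorem 11.** *Algorithm 1 satisfies*
$$|\mathrm{ALG}|\le\max\{|\mathrm{OPT}|,\ 2|\mathrm{OPT}|-h\}.$$
*For every $\alpha\in[0,1]$, the best ratio valid for all metric spaces and capacities on inputs with $h\ge\alpha|\mathrm{OPT}|$ is exactly $2-\alpha$. This remains true with randomization and $o(n)$ predicted bits.*

The second algorithm has horizon zero. It borrows from Bampis et al. [5] the idea of waiting until half of a good route is available.

Fix an optimal route, and assume $|\mathrm{OPT}|>0$. Its *events* are its start, its pickups and deliveries, and its finish, in the order performed. Let $E_1$ be the last event at a time at most $|\mathrm{OPT}|/2$, and let $E_2$ be the next event. Number the rides in order of arrival. The prediction gives $n$ and identifies $E_1$ and $E_2$. It also says whether each ride is untouched, on board or delivered just after $E_1$. This takes $2n+O(\log n)$ bits.

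> **Algorithm 2 (Following half of an optimal route).**
>
> 1. Wait until all rides predicted to be on board or delivered have been released. Take a shortest feasible route that produces the predicted state and ends at the location of $E_1$.
> 2. If $E_2$ belongs to a ride, wait until that ride is released. Move to the location of $E_2$.
> 3. Wait until all $n$ rides have been released. Finish along a shortest feasible route.

**Theorem 12.** *Algorithm 2 is $3/2$-competitive. No randomized algorithm whose number of predicted bits is bounded by a function of $n$ achieves a smaller ratio on all metric spaces.*

## 5 Analysis

For Algorithm 1, we adapt the analysis of [3]. Let $t^*=\max\{0,|\mathrm{OPT}|-h\}$. All rides are known at time $t^*$. From any time $t\ge t^*$, a delayed copy of the optimal route serves the remaining rides by
$$t+|\mathrm{OPT}|\le2t+h. \tag{6}$$
So the server never postpones a schedule from time $t^*$ on. We distinguish whether it is *working at $t^*$*, meaning that a schedule begun before $t^*$ is still unfinished then.

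**Lemma 13.** *If the server is not working at $t^*$, then $|\mathrm{ALG}|\le\max\{|\mathrm{OPT}|,2|\mathrm{OPT}|-h\}$.*

*Proof.* Either the server has finished, or it begins its last schedule at $t^*$. By (6), it returns by time $t^*+|\mathrm{OPT}|$. ∎

**Lemma 14.** *If the server is working at $t^*$, then $|\mathrm{ALG}|\le2|\mathrm{OPT}|-h$.*

*Proof.* Let $t<t^*$ be the starting time of the current schedule. Then $t^*=|\mathrm{OPT}|-h>0$, and the schedule ends by time $2t+h\le2|\mathrm{OPT}|-h$. Suppose that some rides remain. They were unknown at time $t$, so their release times exceed $t+h$.

Let the optimum first pick up one of these rides at position $u$ and time $t_u>t+h$. Since it returns to the origin afterwards, $\operatorname{dist}(o,u)\le|\mathrm{OPT}|-t_u$.

By (6), the last schedule begins as soon as the current one ends. One feasible choice is to go to $u$, wait until $t_u$ if necessary, and follow the rest of the optimal route while carrying only the remaining rides. Therefore
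$$|\mathrm{ALG}|\le\max\big\{|\mathrm{OPT}|,\ 2t+h+2(|\mathrm{OPT}|-t_u)\big\}\le2|\mathrm{OPT}|-h.\qquad∎$$

*Proof of Theorem 11.* Lemmas 13 and 14 give the upper bound. For the lower bound, apply Corollary 3 with $h=\alpha T\ge\alpha|\mathrm{OPT}|$. Let $n$ tend to infinity and then let $\varepsilon$ tend to zero. ∎

*Proof of Theorem 12.* Write $T=|\mathrm{OPT}|$, and let $t_1\le T/2<t_2$ be the times of $E_1$ and $E_2$. The distance $x$ between their locations is at most $t_2-t_1$. It is also at most $T/2$, since both lie on a closed route of length at most $T$.

The rides needed in step 1 are released by time $t_1$, and the optimum reaches the predicted state along a route of length at most $t_1$. So step 1 ends by time $2t_1$. Step 2 then ends by time
$$\max\{2t_1,t_2\}+x\le\max\{t_1+t_2,\ t_2+T/2\}=t_2+T/2.$$
This time exceeds $T$, so all rides have been released by then. The server is now in the state that the optimum had just before $E_2$. It needs at most $T-t_2$ further time and finishes by $3T/2$.

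For the lower bound, we use the standard one-request argument on the star of Section 3. Release the single ride $(u,u,1/2)$, where $u$ is uniform among $N$ leaves. The optimum is 1. A deterministic algorithm pays at least $3/2$ unless it is already inside the ray of $u$ at time $1/2$, which has probability at most $1/N$. With $b$ predicted bits and arbitrary randomization, the expected cost is therefore at least $\frac32(1-2^b/N)$. Since $n=1$, the number $b$ is bounded, and we let $N$ tend to infinity. ∎

## 6 Conclusion

SmartStart's guarantee of 2 for the OLDARP cannot be improved by abandoning schedules, by randomizing, or by receiving a sublinear number of predicted bits, even when all three are combined. Advance notice of an $\alpha$ fraction of the optimum gives exactly $2-\alpha$. About two bits per request give exactly $3/2$.

The capacity $c_0(\varepsilon)$ in our construction is very large and the constant $\delta$ is very small. We have not tried to optimize them. It remains to determine the randomized ratio for each fixed capacity and for the preemptive problem, and to find how fast the ratio approaches 2 as the capacity grows.
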